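# The Spectrum of a Kernel Matrix in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating all eigenvalues or singular values of an $n\times n$ Gaussian kernel matrix $K$ defined by points in $\mathbb R^d$. This problem is a main motivation for fast kernel matrix-vector multiplication. We show that it can be solved in less time than known algorithms need for a single product. For every symmetric $K$ and all constants $\epsilon,\delta>0$, we approximate the entire spectrum to within $\epsilon\|K\|$ in time $O(dn^{1+\delta})$, with a small relative slack in the index of each eigenvalue. The result needs no assumption on the data, and the time is optimal up to the factor $n^\delta$. For the asymmetric matrices that arise from attention, we obtain the same time under a uniform sparsity assumption, and time $O(dn^{9/8+\delta})$ in general. The results extend to any fixed polynomial in several kernel matrices, and to bilinear forms with signed vectors.

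## 1 Introduction

Many questions about a kernel matrix are questions about its spectrum. Given queries $\mathbf q_1,\dots,\mathbf q_n\in\mathbb R^d$ and keys $\mathbf k_1,\dots,\mathbf k_n\in\mathbb R^d$, the Gaussian kernel matrix has entries $K_{ij}=e^{-\|\mathbf q_i-\mathbf k_j\|_2^2/2}$. Other bandwidths reduce to this one by scaling the points. We call $K$ *symmetric* if $\mathbf q_i=\mathbf k_i$ for all $i$. The task is to approximate the singular values $\sigma_1(K)\ge\dots\ge\sigma_n(K)$, which in the symmetric case are the eigenvalues.

Eigenvalues of symmetric kernel matrices are used to choose the number of principal components or clusters in a dataset. Asymmetric kernel matrices are rescaled attention matrices (Zandieh et al., 2023). Indyk et al. (2025) give the spectrum of attention matrices as a reason to study kernel matrix-vector multiplication in its own right.

Writing down $K$ takes $O(n^2d)$ time. The usual way to avoid this is to run an iterative method with approximate matrix-vector products. Backurs et al. (2021) did so for the top eigenvalue of a symmetric $K$, in time $dn^{1.173+o(1)}$. Their method multiplies only non-negative vectors, so it does not reach the second eigenvalue. Indyk et al. (2025) multiply signed vectors in time $\widetilde O(dn^{1.89})$, provided that the entries of $K$ sum to $O(n)$. In both cases a single iteration takes polynomially more than linear time.

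### 1.1 Our Results

We give an algorithm that never multiplies $K$ by a vector. Numbers $\hat\sigma_1,\dots,\hat\sigma_n$ form a *$(\Delta,\gamma)$-approximation of the spectrum* of a matrix $M$ if

$$\sigma_{\lfloor(1+\gamma)i\rfloor}(M)-\Delta\ \le\ \hat\sigma_i\ \le\ \sigma_i(M)\qquad\text{for all }i\in[n],$$

where $\sigma_j=0$ for $j>n$. For $i<1/\gamma$ the index is exact. For larger $i$, the guarantee determines the number of singular values above any threshold to within a factor $1+\gamma$, up to moving the threshold by $\Delta$.

Throughout, $\epsilon,\delta>0$ are arbitrary constants, $\gamma\in[1/n,1]$, and $\|\cdot\|$ is the spectral norm. All algorithms succeed with probability $0.99$.

**Theorem 1.1.** *For every symmetric Gaussian kernel matrix $K$, an $(\epsilon\|K\|,\gamma)$-approximation of its spectrum can be computed in time $O(dn^{1+\delta}/\gamma^4)$.*

Time $\Omega(dn)$ is necessary even for the top eigenvalue (Backurs et al., 2021).

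**Theorem 1.2.** *Let $K$ be defined by arbitrary keys and queries.*

*(a) Given a bound $\Lambda\ge1$ on all row and column sums of $K$, an $(\epsilon\Lambda,\gamma)$-approximation of its spectrum can be computed in time $O(dn^{1+\delta}/\gamma^4)$.*

*(b) With no assumption, an $(\epsilon\max(1,\|K\|),\gamma)$-approximation can be computed in time $O(dn^{9/8+\delta}/\gamma^4)$.*

The case $\Lambda=O(1)$ of (a) is the uniform version of the sparsity condition of Indyk et al. (2025). The error in (b) cannot be made purely relative in truly subquadratic time, assuming the Orthogonal Vectors conjecture (Shah et al., 2025, Corollary 11.2).

Both theorems follow from a more general one. A *normalized kernel matrix* is a matrix $A=K/\Lambda$, where $\Lambda$ is a given positive integer, of one of three types:

- **(S)** $K$ is symmetric and $\Lambda\ge\|K\|$.
- **(U)** $\Lambda$ is at least every row sum and column sum of $K$.
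- **(G)** $K$ is arbitrary and $\Lambda\ge\|K\|$.

**Theorem 1.3.** *Let $F$ be a fixed non-commutative polynomial evaluated at normalized $n\times n$ kernel matrices of types (S) and (U) and their transposes.*

*(a) An $(\epsilon,\gamma)$-approximation of the spectrum of $F$ can be computed in time $O(dn^{1+\delta}/\gamma^4)$.*

*(b) For any $x,y\in\mathbb R^n$, the number $y^TFx$ can be computed to within $\epsilon\|x\|_2\|y\|_2$ in time $dn^{1+o(1)}$.*

*If type (G) is allowed, both times are multiplied by $n^{1/8}$.*

In particular, Theorem 1.3 covers:

- the centered matrix $(I-J/n)A(I-J/n)$ of kernel PCA, since the all-ones matrix $J$ is a kernel matrix;
- differences and products of kernel matrices from different embeddings or layers;
- bilinear forms $y^Tf(A)x$ for symmetric $A$ and any fixed continuous $f$.

For types (S) and (U), the Gaussian kernel enters only through Lemma 2.1. Those results therefore hold for any kernel with such a hash family. One example is the Laplacian kernel $e^{-\|\mathbf q-\mathbf k\|_1}$, by random binning (Rahimi and Recht, 2007).

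### 1.2 Related Work

Hashing-based kernel density estimation (KDE) was introduced by Charikar and Siminelakis (2017). The exponent $1.173$ above comes from making $n$ queries to the KDE data structure of Charikar et al. (2020). Shah et al. (2025) improved the dependence on $\epsilon$ in the algorithm of Backurs et al. (2021), with the same exponent of $n$. These two eigenvalue algorithms are the closest earlier work. Unlike ours, they also return an approximate top eigenvector and depend polynomially on $1/\epsilon$.

Bakshi et al. (2023) approximate the spectrum of the normalized Laplacian in earth mover's distance, in time inversely polynomial in the smallest entry of $K$. That distance is insensitive to any $o(n)$ eigenvalues. Sampling a submatrix gives all eigenvalues to within $\epsilon n$ or $\epsilon\|K\|_F$ (Bhattacharjee et al., 2023; Swartworth and Woodruff, 2025; Bhattacharjee et al., 2026). For symmetric $K$ these errors are at least $\epsilon\sqrt n$, even when $\|K\|=O(1)$.

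We use several known ideas:

- The hash family is the ball carving of Andoni and Indyk (2008).
- Combining subsampling with hashing is from Backurs et al. (2019) and Charikar et al. (2020).
- Sampling rows and columns by squared length is from Frieze et al. (2004) and Rudelson and Vershynin (2007).
- Closure of sampling access under products appears for low-rank matrices in Chia et al. (2020).
- Counting singular values by polynomial filtering and trace estimation is standard; see Musco et al. (2018).

### 1.3 Overview of our Techniques

The entries of a normalized matrix $A$ sum to at most $n$. So at the scale of $\|K\|$, the sparsity used by Indyk et al. (2025) holds automatically.

**Splitting into blocks:** Let $A_\theta$ contain the entries of order $\theta$. Hashing lists a submatrix of $A_\theta$ at cost about $1/\theta$ per row and column, so we can afford $n\theta$ rows and columns. Since $\|A_\theta\|_F^2\le n\theta$, that many suffice to determine its singular values, if they are sampled by squared length.

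We cannot compute all the lengths. However, a row of squared length $p$ only has to be kept with probability about $p$. It is therefore enough to draw $np$ candidates and test each in time $1/p$. Section 3.1 gives such a test and uses it to cut $A$ into a few nearly regular blocks.

**Multiplying blocks:** The spectra of the levels $A_\theta$ do not determine the spectrum of their sum. No single sample serves them all, because the level $\theta=1$ needs every row. Section 3.2 shows that a product of blocks can be sampled as cheaply as its factor of smallest $\theta$. Hence any fixed polynomial in $A$ is close to a short sum of matrices, each of which can be read on about as many rows and columns as its squared Frobenius norm.

**Counting singular values:** A polynomial filter reduces our task to estimating the approximate rank of such a sum. We start with the terms that can be read in full. If the whole sum has low approximate rank, so does this part, because the rest has small Frobenius norm. We remove its small singular values and then discard most rows and columns. On those that remain, the next group of terms becomes affordable. After a constant number of rounds every term has been read (Section 3.3).

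## 2 Preliminaries and Notation

We use the real RAM model, assume $n$ is large, and omit a factor $d$ from running times. When type (G) is present, we also omit a factor $n^{1/8}$. Let $g=\lceil\exp((\ln n)^{3/4})\rceil=n^{o(1)}$. We write $\widehat O(x)$ for $g^{O(1)}x$, where the exponent is a known constant that may depend on $\epsilon$, $\delta$ and the fixed polynomial.

"Whp" means with failure probability $n^{-C}$ for an arbitrarily large constant $C$. We use polynomially many such events and assume that all of them hold. Running times are bounded in expectation. Stopping at a large constant multiple of the bound makes them worst-case.

For a matrix $X$, we write $X_u$ for row $u$. The matrix $X[U,W]$ agrees with $X$ on $U\times W$ and is zero elsewhere. Let $\nu(X,t)$ be the number of singular values of $X$ greater than $t$. By Weyl's inequality,

$$\nu(X+Y,s+t)\le\nu(X,s)+\nu(Y,t).$$

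A *sample at rate $s$* contains each element independently with probability $\min(1,s)$. We use the Chernoff bound mostly in this form: a sum $Y$ of independent variables in $[0,b]$ satisfies $Y\le2\,\mathbb EY+O(b\log n)$ whp.

Every normalized kernel matrix has $\|A\|\le1$, so

$$\sum_{u\in U,\,v\in W}A_{uv}\le\sqrt{|U||W|}\qquad\text{for all }U,W\subseteq[n].\tag{1}$$

A *level* is a number $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge1/(gn)$. The matrix $A_\theta$ keeps the entries of $A$ in $(\theta/2,\theta]$. Thus $\|A-\sum_\theta A_\theta\|\le1/g$.

The following three lemmas are versions of known facts. All lemmas in the paper are proved in Appendix A.

**Lemma 2.1 (Hashing).** *There is a random hash function, evaluable in time $\widehat O(1)$, under which two distinct input points with kernel value $\Lambda a$ collide with probability between $(a-n^{-3})/g$ and $g(a+n^{-3})$.*

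Here points with different indices count as distinct. A query and a key count as the same point only in type (S), when their indices agree.

**Lemma 2.2 (Listing).** *Given a level $\theta$ and sets $U,W$, the non-zero entries of $A_\theta[U,W]$ can be listed whp in time $\widehat O((|U|+|W|)/\theta)$.*

**Lemma 2.3 (Row sampling).** *Let $Z$ have $O(n)$ rows and columns, and let $\kappa\ge1$. Form $\widetilde Z$ by keeping each row $u$ independently with probability $\pi_u\ge\min(1,\kappa\|Z_u\|_2^2)$ and dividing it by $\sqrt{\pi_u}$. Then whp*

$$\|\widetilde Z^T\widetilde Z-Z^TZ\|=O\big((1+\|Z\|)\log n/\sqrt\kappa\big).$$

## 3 Algorithm

This section proves the theorems from four lemmas.

### 3.1 Splitting the matrix into blocks

Most sets we use are too expensive to write down, so we access them through membership tests. Let $p,q\in(0,1]$ and $N\in[1/g,n]$.

**Definition 3.1.** A set $R\subseteq[n]$ is *$(p,N)$-cheap* if $p|R|=\widehat O(N)$ and we have a procedure that, given $U\subseteq[n]$, returns $U\cap R$ whp in time $\widehat O(n+\sum_{u\in U}c(u))$. The costs $c(u)\ge0$ must satisfy

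$$\max_u c(u)=\widehat O(n/N)\qquad\text{and}\qquad\sum_{u\in[n]}c(u)=\widehat O(n/p).$$

So in time $\widehat O(n)$ we can test any $\widehat O(N)$ indices. In the same time we can sample $R$ at rate $\widehat O(p)$, by sampling $[n]$ and testing. The result has size $\widehat O(N)$ whp. A cheap set remains cheap if $p$ is decreased.

**Lemma 3.2.** *For each level $\theta$, in time $\widehat O(n)$ we can implicitly partition the rows into classes $V_p$, for $p\in\{1,\frac12,\dots,\theta\}$, such that:*

1. *each row of $A_\theta$ in $V_p$ has at most $g^3p/\theta^2$ non-zero entries;*
2. *$V_p$ is $(p,n\theta)$-cheap with $c(u)=1/p$.*

*The same holds for columns.*

**Definition 3.3.** A non-negative matrix $X$ is *$N$-flat* with parameters $(R,C,p,q)$ if the following hold.

- **(F1)** $X$ is supported on $R\times C$, where $R$ is $(p,N)$-cheap and $C$ is $(q,N)$-cheap.
- **(F2)** Its entries are $\widehat O(\sqrt{pq})$, its row sums are $\widehat O(\sqrt{p/q})$, and its column sums are $\widehat O(\sqrt{q/p})$.
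- **(F3)** Given $U,W$, we can write $X[U,W]$ whp as a product of $O(1)$ explicit sparse matrices, in time $\widehat O(n+(|U|+|W|)n/N)$.

A *block of level $\theta$* is an $n\theta$-flat matrix of the form $A_\theta[R,C]$ with $\widehat O(1/q)$ non-zero entries per row and $\widehat O(1/p)$ per column. Transposes of blocks are also called blocks.

A flat matrix has squared row norms $\widehat O(p)$ and squared column norms $\widehat O(q)$. It also satisfies $\|X\|_F^2=\widehat O(N)$ and $\|X\|=\widehat O(1)$. A block has norm at most $1$.

**Lemma 3.4.** *In time $\widehat O(n)$ we can write $\sum_\theta A_\theta$ as a sum of at most $g$ blocks.*

### 3.2 Multiplying blocks

**Lemma 3.5.** *Let $M$ be a block of level $\theta$, let $X$ be $N$-flat with $N\le n\theta$, and let $b$ be a constant. In time $\widehat O(n)$ we can construct an $N$-flat matrix $Y$ with $\|Y-MX\|\le g^{-b}$. The same holds for $XM$.*

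A *flat sum* is a matrix $\sum_ia_iX_i$ with $\widehat O(1)$ terms, where $|a_i|=O(1)$ and $X_i$ is $N_i$-flat with parameters $(R_i,C_i,p_i,q_i)$.

**Corollary 3.6.** *Every fixed polynomial in normalized kernel matrices and their transposes is within $O(1/g)$ in spectral norm of a flat sum, which can be constructed in time $\widehat O(n)$.*

*Proof.* Let the degree be $D$. Replace each matrix by its sum of blocks, which changes the value by $O(1/g)$. Expanding gives $O(g^D)$ products of blocks. In each product, start from a factor of smallest $\theta$ and attach the other factors one at a time, using Lemma 3.5 with $b=D+1$. Blocks have norm at most $1$, so the errors add. For the constant term, the identity is $n$-flat with $p=q=1$. ∎

### 3.3 Counting singular values

Fix an integer $L\ge1$, and set

$$\eta=3^{-L}/20,\qquad n_\ell=n^{1-\ell/L},\qquad e_\ell=4\eta(3^\ell-1),\qquad t_\ell=e_\ell+3\eta.$$

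Term $i$ of a flat sum belongs to *layer* $\ell\in\{0,\dots,L\}$ if $n_{\ell+1}<N_i\le n_\ell$. Let $X^{(\ell)}$ be the sum of the terms in layer $\ell$, and let $X^{(>\ell)}$ be the sum of all later layers. Let $w_\ell(u)$ be the largest $p_i$ over terms in later layers with $u\in R_i$, or $0$ if there is none.

We also need a filter. Let $t>0$ be a constant and let $b=\widehat O(1)$ be at least $4t^2$. Define the polynomial

$$\psi_t(z)=\Pr[\mathrm{Bin}(D,z/b)\ge2t^2D/b].$$

It maps $[0,b]$ into $[0,1]$. By the Chernoff bound, for a suitable degree $D=\widehat O(1)$ it is at most $n^{-3}$ on $[0,t^2]$ and at least $1-n^{-3}$ on $[4t^2,b]$. We take $b$ to bound $\|H_\ell\|^2$ for the matrices $H_\ell$ below.

In the algorithm, $c$ is a large constant and $\kappa$ is a large constant power of $g$. Each $H_\ell$ is stored as a procedure that applies it, or its transpose, to a vector.

> **Algorithm 1: COUNT**
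>
> **Input:** A flat sum $B^*$ and parameters $k,\gamma$.
>
> **Output:** "few" or "many".
>
> 1. Delete all terms with $N_i\le\gamma k/g^c$. From now on, layers refer to the remaining terms. Let $m$ be the last non-empty layer, or $0$ if there is none.
> 2. Give each row $u$ an independent uniform priority $\xi_u\in[0,1]$ and a threshold $\pi_0(u)=1$. A row stays *alive* as long as $\xi_u\le\pi_\ell(u)$. Let $S_\ell$ be diagonal, with entry $\pi_\ell(u)^{-1/2}$ on alive rows and $0$ elsewhere. Define $T_\ell$ for columns in the same way, with independent priorities.
> 3. Set $H_0=X^{(0)}$. For $\ell=0,\dots,m-1$:
>    - (a) Set $H'=H_\ell\,\psi_{t_\ell}(H_\ell^TH_\ell)$.
>    - (b) Using $O(\log n)$ Gaussian vectors, compute numbers $h_u\in[\|H'_u\|_2^2,\,2\|H'_u\|_2^2]$. If $\sum_uh_u>g^cn_{\ell+1}/\gamma$, return "many".
>    - (c) For alive rows set $\pi_{\ell+1}(u)=\min\{\pi_\ell(u),\ \kappa\max(\pi_\ell(u)h_u,\,w_\ell(u))\}$. Multiply each surviving row of $H'$ by $\sqrt{\pi_\ell(u)/\pi_{\ell+1}(u)}$ and zero the others.
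>    - (d) Estimate the squared column norms of the result, and apply step (c) to the columns. Call the outcome $H''$.
>    - (e) Set $H_{\ell+1}=H''+S_{\ell+1}X^{(\ell+1)}T_{\ell+1}$, using (F3).
> 4. Estimate $\|\psi_{1/5}(H_m^TH_m)\|_F^2$ to within a factor $1\pm\gamma/20$, using $O(\gamma^{-2}\log n)$ Gaussian vectors. Return "many" if the estimate exceeds $(1+\gamma/2)k$, and "few" otherwise.

Evaluating $w_\ell$ on every alive row would be too slow. The proof shows how to carry out step (c) without doing so.

**Lemma 3.7.** *Let $k\ge1/2$ and $1/(6n)\le\gamma\le1$. COUNT runs in time $\widehat O(n^{1+1/L}/\gamma^3)$. Whp it returns "few" if $\nu(B^*,\eta)\le k$, and "many" if $\nu(B^*,1-\eta)>(1+\gamma)k$.*

### 3.4 The complete algorithm

Let $c_F=O(1)$ be a positive upper bound on $\|F\|$, read off from the coefficients of the polynomial. Set $\epsilon'=\epsilon/2$, $\gamma'=\gamma/6$ and $L=\lceil2/\delta\rceil$.

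> **Algorithm 2: APPROXSPECTRUM**
>
> **Input:** $F$ as in Theorem 1.3 and a parameter $\gamma$.
>
> **Output:** $\hat\sigma_1,\dots,\hat\sigma_n$.
>
> 1. For $\tau=0,\epsilon',2\epsilon',\dots,\lceil c_F/\epsilon'\rceil\epsilon'$:
>    - (a) Let $\varphi$ be continuous with values in $[0,1]$, equal to $0$ on $[0,\tau^2]$ and to $1$ on $[(\tau+\epsilon')^2,\infty)$. Choose a polynomial $f$ within $\eta/2$ of $\varphi$ on $[0,c_F^2]$.
>    - (b) Approximate $f(F^TF)$ by a flat sum $B^*$, using Corollary 3.6.
>    - (c) Run COUNT$(B^*,k,\gamma')$ for every $k=(1+\gamma')^j/2\le2n$, $j=0,1,\dots$
> 2. Let $k_i$ be the smallest of these $k$ that is at least $i-1/2$. Let $\hat\sigma_i$ be the largest $\tau$ for which the call $(\tau,k_i)$ returned "many", or $0$ if there is none.

*Proof of Theorem 1.3(a).* The polynomials $f$ do not depend on $n$, and $\|B^*-\varphi(F^TF)\|<\eta$. By Lemma 3.7, the answer "many" implies $\nu(F,\tau)>k$, and the answer "few" implies $\nu(F,\tau+\epsilon')\le(1+\gamma')k$.

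The first implication gives $\hat\sigma_i\le\sigma_i(F)$. It also shows that the last value of $\tau$ always returns "few". Hence the call $(\hat\sigma_i+\epsilon',k_i)$ was made and returned "few", so

$$\nu(F,\hat\sigma_i+\epsilon)\le(1+\gamma')^2\big(i-\tfrac12\big)\le i+\tfrac{\gamma i}2-\tfrac12<\lfloor(1+\gamma)i\rfloor.$$

The last step uses $\lfloor z\rfloor>(z-1)/2$ for $z\ge0$. This is the required lower bound on $\hat\sigma_i$. There are $O(\gamma^{-1}\log n)$ calls, so the total time is $\widehat O(n^{1+\delta/2}/\gamma^4)$. ∎

*Proof of Theorem 1.3(b).* Assume $x,y$ are unit vectors, and approximate $F$ by a flat sum. Consider one $N$-flat term $X$. Form $\hat x$ by keeping each $x_v$ independently with probability $\min(1,\kappa Nx_v^2)$ and dividing by that probability. Form $\hat y$ independently in the same way.

Each coordinate has variance at most $1/(\kappa N)\le1$. So $\hat y^TX\hat x$ is unbiased, with variance at most

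$$\frac{\|Xx\|_2^2+\|X^Ty\|_2^2+\|X\|_F^2}{\kappa N}=\frac{\widehat O(1)}\kappa.$$

The supports have expected size at most $\kappa N$, so (F3) evaluates this estimate in time $\widehat O(n)$. Take $\kappa$ to be a large power of $g$, sum over the terms, and apply Chebyshev's inequality. ∎

*Proof of Theorems 1.1 and 1.2.* Theorem 1.2(a) is the case $F=K/\lceil\Lambda\rceil$, with $\epsilon/2$ in place of $\epsilon$.

For the other statements we must find $\Lambda$. Start with a power of two in $[n,2n)$, and run APPROXSPECTRUM on $K/\Lambda$ with $\epsilon=0.1$ and $\gamma=1/2$. If $\Lambda>1$ and $\hat\sigma_1\le0.4$, then $\|K\|\le\Lambda/2$, so we halve $\Lambda$ and repeat. This ends with

$$\|K\|\le\Lambda\le\max(1,2.5\|K\|).$$

Now apply Theorem 1.3(a) with $\epsilon/3$ and rescale. For symmetric $K$, note that $\|K\|\ge1$. ∎

## 4 Conclusion

At any constant accuracy relative to $\|K\|$, the spectrum of a symmetric Gaussian kernel matrix can be computed in almost the time needed to read the points. The same holds for asymmetric matrices with bounded row and column sums, at constant additive accuracy.

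The results have limitations. They are asymptotic, and the dependence on $\epsilon$ and $\delta$ is far too large for practical use. The algorithm returns neither eigenvectors nor the vector $Kx$. The asymmetric error is additive on the scale of $K$, so it does not cover row-normalized softmax matrices. It remains open whether the exponent $9/8$ in Theorem 1.2(b) can be reduced to $1$.

## A Appendix: Full Proofs

### A.1 Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* It suffices to treat $\Lambda=1$. For general $\Lambda$, append to each point's hash value an independent uniform color in $[\Lambda]$, which divides the collision probability by $\Lambda$.

Let $t=\lceil(\ln n)^{2/3}\rceil$. Map the points to $\mathbb R^t$ by $2t^{-3/2}G$, where $G$ is a standard Gaussian matrix. Take independent uniform shifts of the unit balls centered on $4\mathbb Z^t$, and hash each point to the first ball that contains it. Whp $t^{O(t)}\log n\le g$ shifts suffice.

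Two points at distance $r$ are mapped to distance $2z$, where $z^2=r^2\chi_t^2/t^3$. Let $I(z)$ be the fraction of the unit ball with first coordinate at least $z$. Given $z$, the collision probability lies in $[I(z),2I(z)]$.

For $z\le1$ the cap lies in a ball of radius $\sqrt{1-z^2}$, so $I(z)\le e^{-tz^2/2}$ for all $z\ge0$. The cap contains the cone over its base, so $I(z)\ge(1-z^2)^{t/2}/(4t)$ for $z\le1/2$. Also $\Pr[\chi^2_t\le t]\ge1/2$.

Concatenate $t$ independent copies of this hash. The collision probability $P$ then satisfies

$$(8t)^{-t}(1-r^2/t^2)^{t^2/2}\ \le\ P\ \le\ 2^t(1+r^2/t^2)^{-t^2/2},$$

where the lower bound requires $r\le t/2$. For $r^2\le6\ln n$, both sides are within a factor $\exp(O(t\log t+r^4/t^2))\le g$ of $e^{-r^2/2}$. For larger $r$, the right side is at most $gn^{-3}$ by monotonicity, and the claimed lower bound is vacuous. ∎

*Proof of Lemma 2.2.* Each wanted pair collides with probability at least $\theta/(4g)$, so $\widehat O(1/\theta)$ fresh hash functions find all of them whp. By (1), each function produces at most $|U|+2g\sqrt{|U||W|}$ colliding pairs in expectation. We evaluate the kernel on every colliding pair. ∎

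*Proof of Lemma 2.3.* The matrix Bernstein inequality (Tropp, 2012) states the following. If $Y_u$ are independent, mean-zero, symmetric $m\times m$ matrices with $\|Y_u\|\le b$ and $\|\sum_u\mathbb EY_u^2\|\le v$, then

$$\Pr\Big[\Big\|\sum_uY_u\Big\|\ge t\Big]\le2m\,e^{-t^2/(2v+2bt/3)}.$$

Apply it to $Y_u=(\mathbb 1_{u\text{ kept}}/\pi_u-1)Z_u^TZ_u$, with $b=1/\kappa$ and $v=\|Z\|^2/\kappa$. ∎

### A.2 Proof of Lemma 3.2

Let $\rho(u)$ be $\theta^2$ times the number of non-zero entries in row $u$ of $A_\theta$. Since $\|A\|\le1$, we have $\rho(u)\le4$ and $\sum_u\rho(u)\le2n\theta$.

For each $p>\theta$ we construct a test, with fixed stored randomness, that:

- rejects every $u$ with $\rho(u)<p$;
- accepts every $u$ with $\rho(u)\ge65g^2p$;
- can be evaluated on any set $U$ in time $\widehat O(n+|U|/p)$.

These tests prove the lemma. Put $u$ in $V_p$ for the largest $p$ whose test accepts it, and in $V_\theta$ if none does. Then $\rho(u)\le130g^2p\le g^3p$ on $V_p$, and $p|V_p|\le2n\theta$. Membership in $V_p$ depends only on the tests with parameter at least $p$.

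**Type (U).** Here $\rho(u)\le2\theta$, so the test may always reject.

**Type (S).** A *table* consists of a hash function and an independent sample of the points at rate $\theta$, stored by hash value. Fix $u$. Let $\Gamma=\{v\ne u:(A_\theta)_{uv}\ne0\}$ and $\rho'=\theta^2|\Gamma|$, so that $\rho(u)-\theta^2\le\rho'\le\rho(u)$.

Let $Y$ be the number of sampled points of $\Gamma$ in the bucket of $u$. By Lemma 2.1,

$$\rho'/(4g)\le\mathbb EY\le2g\rho'.$$

Two points that collide with $u$ also collide with each other. Because $K$ is symmetric, the probability of this is controlled by an entry of $A$. So (1) gives

$$\mathbb EY^2\le\mathbb EY+\theta^2\sum_{v\ne v'\in\Gamma}g(A_{vv'}+n^{-3})\le4g\rho'.$$

Average $Y$ over $16g/p$ tables, and accept if the average is at least $8gp$. If $\rho'<p$, Markov's inequality bounds the probability of acceptance by $1/4$. If $\rho'\ge64g^2p$, the mean is at least $16gp$, and Chebyshev's inequality bounds the probability of rejection by

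$$4\cdot\frac{4g\rho'}{16g/p}\cdot\Big(\frac{4g}{\rho'}\Big)^2\le\frac14.$$

The test takes the majority of $O(\log n)$ repetitions, so whp it is correct for every $u$.

The tables hold $\widehat O(n\theta/p)=\widehat O(n)$ points. By (1), the buckets of all $n$ rows in all tables also have expected total size $\widehat O(n\theta/p)=\widehat O(n)$. Testing $U$ therefore costs $\widehat O(|U|/p)$ for hashing and $\widehat O(n)$ for scanning.

**Type (G).** In this paragraph we display the factor $n^{1/8}$. Store a sample $T$ of the columns at rate $\Theta(\theta^2p^{-1}\log n)$. It has size $\widehat O(n\theta)$. Accept $u$ if the unbiased estimate of $\rho(u)$ from $T$ is at least $2p$. This test is correct whp by the Chernoff bound.

It remains to list $A_\theta[U,T]$. If $1/\theta\le n^{1/8}/p$, use Lemma 2.2. Otherwise define $\alpha\in(0,1)$ by $\theta^{-\alpha}=n^{1/8}/p$. The numbers $A_{uv}^\alpha$ are Gaussian kernel values of rescaled points, divided by $\Lambda^\alpha$. So Lemma 2.1 applies to them, up to a factor $2$ from rounding $\Lambda^\alpha$. Using $\widehat O(\theta^{-\alpha})$ such hash functions, the listing takes time

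$$\widehat O\Big(\theta^{-\alpha}\Big(|U|+|T|+\sum_{u\in[n],\,v\in T}A_{uv}^\alpha\Big)\Big).$$

By (1) and concavity, $\sum_{u,v}A_{uv}^\alpha\le n^{2-\alpha}$. The last term thus contributes, in expectation,

$$\widehat O(\theta^{2-\alpha}n^{2-\alpha}/p)=\widehat O(\theta^{2-2\alpha}n^{15/8-\alpha}).$$

Since $p\le1$, we have $\theta\le n^{-1/(8\alpha)}$. The exponent of $n$ is then at most $17/8-\alpha-1/(4\alpha)\le9/8$. The total time is $\widehat O(n^{1/8}(n+|U|/p))$, as required.

In types (S) and (G), one cost was bounded in expectation over the stored randomness. By Markov's inequality it exceeds $g$ times its bound with probability at most $1/g$. We build only $\mathrm{polylog}(n)$ tests in total and reuse them, so with probability $1-o(1)$ this never happens. ∎

### A.3 Proof of Lemma 3.4

Fix $\theta$. We maintain *rectangles* $(R,C,p,q)$ that partition $[n]\times[n]$ and satisfy:

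- $pq\ge\theta^2$;
- $R$ is $(p,n\theta)$-cheap and $C$ is $(q,n\theta)$-cheap;
- $A_\theta[R,C]$ has at most $k_r=g^3p/\theta^2$ non-zero entries per row and at most $k_c=g^3q/\theta^2$ per column.

We start from all pairs of a row class and a column class of Lemma 3.2.

If $pq\le g\theta^2$, then $A_\theta[R,C]$ is a block. Indeed, its entries are at most $\theta\le\sqrt{pq}$, and $k_r\le g^4/q$ and $k_c\le g^4/p$. These bounds give (F2). For (F3), test membership and apply Lemma 2.2.

Otherwise, store a sample of $C$ at rate $\Theta(g\log n/k_r)\le q$. Let $R_h$ be the rows of $R$ whose number of non-zero entries, estimated from this sample, is at least $k_r/(2g)$. Whp the rows in $R_h$ have at least $k_r/(4g)$ non-zero entries, and the other rows have at most $k_r/g$. Define $C_h$ symmetrically. Replace the rectangle by

$$(R\setminus R_h,\ C,\ p/g,\ q),\qquad(R_h,\ C\setminus C_h,\ p,\ q/g),\qquad(R_h,\ C_h,\ p,\ q).$$

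**Termination.** By (1), $A_\theta[R,C]$ has $e\le2\sqrt{|R||C|}/\theta$ non-zero entries. Hence

$$|R_h||C_h|\le\frac{16g^2e^2}{k_rk_c}\le\frac{64\,\theta^2}{g^4pq}\,|R||C|\le\frac{|R||C|}g.$$

So $pq|R||C|$ falls by a factor of at least $g$ in each of the three new rectangles. It starts at most $n^2$, and it exceeds $n^{-3}$ on non-empty rectangles. All rectangles at depth $D=\lceil5\ln n/\ln g\rceil$ are therefore empty and can be discarded. Over all levels, the number of rectangles is $O(3^D\log^3n)\le g$.

**Cheapness.** Every row set is a class $V_{p_0}$ with $p_0\ge p$, restricted by at most $D$ conditions. Each condition counts the non-zero entries of a row within a stored sample of size $\widehat O(n\theta)$. We first test membership in $V_{p_0}$ and then apply Lemma 2.2. This gives

$$c(u)=1/p_0+\mathbb 1_{u\in V_{p_0}}/\theta.$$

Thus $\max_uc(u)\le2/\theta$ and $\sum_uc(u)\le3n/p_0\le3n/p$. Also $p|R|\le2n\theta$. These bounds do not degrade with depth. Columns are handled in the same way. ∎

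### A.4 Proof of Lemma 3.5

By transposition it suffices to treat $MX$. Let $M$ and $X$ have parameters $(R,C,p,q)$ and $(R',C',p',q')$. Put

$$r=\max(q,p'),\qquad p''=pp'/r,\qquad q''=qq'/r.$$

Let $\kappa$ be a sufficiently large constant power of $g$.

**Sampling the inner index.** Let $T$ be a sample of $[n]$ at rate $s=\min(1,\kappa r)$, and let $D=\mathrm{diag}(\mathbb 1_T)/s$. The matrix $Z=[M^T\ \ X]$ has norm $\widehat O(1)$ and squared row norms $\widehat O(r)$. The off-diagonal block of $Z^TZ$ is $MX$, so Lemma 2.3 gives

$$\|MDX-MX\|\le g^{-b}/2.$$

Since $s\ge q$, the entries of $MD$ are $\widehat O(\sqrt{p/q})$. By the Chernoff bound, so are its row sums. Likewise, since $s\ge p'$, the column sums of $DX$ are $\widehat O(\sqrt{q'/p'})$.

It follows that $MDX$ has row sums $\widehat O(\sqrt{p''/q''})$ and column sums $\widehat O(\sqrt{q''/p''})$. Its entries are

$$\widehat O\Big(\min\Big\{\sqrt{p/q}\,\sqrt{p'q'},\ \sqrt{pq}\,\sqrt{q'/p'}\Big\}\Big)=\widehat O\big(\sqrt{p''q''}\big).$$

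This is (F2) with parameters $p'',q''$.

**Restricting the rows.** Store a fresh sample $T_0$ of $C$ at rate $\kappa q$. It has size $\widehat O(n\theta)$, and each row of $M$ has $\widehat O(1)$ non-zero entries in it. Define

$$R''=\{u\in R:\ M_{uv}\ne0\text{ for some }v\in T_0\cap R'\},\qquad Y=(MDX)[R'',C'].$$

Whp every row outside $R''$ has $O(\log n/(\kappa q))$ non-zero entries in the columns $R'$, since otherwise $T_0$ would contain one of them. So $M[R\setminus R'',R']$ has row sums $\widehat O(\sqrt{p/q})/\kappa$ and column sums $\widehat O(\sqrt{q/p})$. Its norm is at most $\widehat O(1)/\sqrt\kappa$, with the hidden factor independent of $\kappa$. Therefore

$$\|Y-MX\|\le\|MDX-MX\|+\|M[R\setminus R'',R']\|\,\|X\|\le g^{-b}.$$

**Property (F1).** The set $C'$ is $(q'',N)$-cheap because $q''\le q'$. Each column of $M$ has $\widehat O(1/p)$ non-zero entries, so

$$|R''|\le\widehat O(1/p)\,|T_0\cap R'|=\widehat O\Big(\frac{qN/p'+1}p\Big)=\widehat O(N/p'').$$

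To compute $U\cap R''$, first compute $U\cap R$. Then list $M[U\cap R,T_0]$, and test the columns found for membership in $R'$. If $c,c'$ are the costs for $R,R'$, the new cost is

$$c''(u)=c(u)+\mathbb 1_{u\in R}/\theta+\sum_{v\in T_0:\ M_{uv}\ne0}c'(v).$$

The sum has $\widehat O(1)$ terms, and $1/\theta\le n/N$. So $\max_uc''(u)=\widehat O(n/N)$. By the Chernoff bound,

$$\sum_{v\in T_0}c'(v)=\widehat O(qn/p'+n/N)=\widehat O(nr/p').$$

Using $|R|=\widehat O(n\theta/p)$, we get

$$\sum_uc''(u)\le\widehat O(n/p)+\widehat O(1/p)\sum_{v\in T_0}c'(v)=\widehat O(n/p'').$$

**Property (F3).** If $r=q$, store $T_1=T\cap C$. It has size $\widehat O(n\theta)$, and each row of $M$ has $\widehat O(1)$ non-zero entries in it. Otherwise $r=p'$, and we store $T_1=(T\cap R')\cap C$, which has size $\widehat O(N)$. In both cases $T_1$ is computed in time $\widehat O(n)$.

Given $U,W$, compute $U\cap R''$ and list $M[U\cap R'',T_1]$. In both cases, the set $U'$ of non-zero columns of this matrix has size $\widehat O(|U|+N)$. Then

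$$Y[U,W]=M[U\cap R'',U']\cdot D\cdot X[U',W].$$

Property (F3) for $X$ supplies the last factor within the required time. ∎

### A.5 Proof of Lemma 3.7

**Deleting terms.** For large $c$, the terms deleted in step 1 sum to a matrix of squared Frobenius norm at most $\gamma\eta^2k/4$. That matrix has at most $\gamma k/4$ singular values above $\eta$. So the remaining sum $B$ satisfies

$$\begin{aligned}\nu(B,2\eta)&\le(1+\gamma/4)k&&\text{in the "few" case,}\\ \nu(B,1-2\eta)&>(1+3\gamma/4)k&&\text{in the "many" case.}\end{aligned}\tag{2}$$

Moreover, $k=\widehat O(n_\ell/\gamma)$ for $1\le\ell\le m$.

**Implementing step (c).** At the start, compute for each term the list $\{u\in R_i:\xi_u\le\kappa p_i\}$. By cheapness this takes time $\widehat O(n)$.

An alive row survives step (c) exactly when $\xi_u\le\kappa\pi_\ell(u)h_u$, or when it is on the list of a term in a later layer. Suppose a surviving row $u\in R_i$ is not on list $i$. Then $\kappa p_i<\xi_u\le\pi_{\ell+1}(u)$, so term $i$ does not affect its threshold. The lists therefore determine the survivors and their thresholds exactly. The same applies to columns.

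As defined, the new thresholds depend on the priorities only through the earlier alive sets. Conditioned on those sets and on the earlier norm estimates, the priorities of alive rows are independent and uniform on $[0,\pi_\ell(u)]$. So rows survive independently, with probability

$$\frac{\pi_{\ell+1}(u)}{\pi_\ell(u)}=\min\Big\{1,\ \kappa\max\Big(h_u,\frac{w_\ell(u)}{\pi_\ell(u)}\Big)\Big\}.\tag{3}$$

**Terms not yet read.** Let $X$ be an $N$-flat term with parameters $(R,C,p,q)$. Let $S=S_\ell$ and $T=T_{\ell'}$, where $\ell$ and $\ell'$ are at most the layer of $X$.

Up to round $\ell$, every alive row in $R$ has threshold at least $p$, so $S_{uu}^2\le1/p$ on $R$. Each round preserves $S_{uu}^2$ in conditional expectation. Applying the Chernoff bound once per round gives, for every column $v$,

$$\sum_uS_{uu}^2X_{uv}=\widehat O\big(\sqrt{q/p}\big),\qquad\text{and}\qquad p\sum_{u\in R}S_{uu}^2=\widehat O(N).\tag{4}$$

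The symmetric bounds hold for $T$. The hidden factors do not depend on $\kappa$ or $c$.

By (F2) and (4), rows of $XT$ have squared norm $\widehat O(p)$, and columns of $SX$ have squared norm $\widehat O(q)$. Hence $\|SXT\|_F^2=\widehat O(N)$. By Cauchy–Schwarz,

$$|y^TSXTx|^2\le\Big(\sum_{u,v}y_u^2X_{uv}T_{vv}^2\Big)\Big(\sum_{u,v}x_v^2X_{uv}S_{uu}^2\Big),$$

so $\|SXT\|=\widehat O(1)$.

**The invariant.** Let $B_\ell=H_\ell+S_\ell X^{(>\ell)}T_\ell$. We claim that, as long as the algorithm has not returned,

$$|\sigma_j(B_\ell)-\sigma_j(B)|\le e_\ell\quad\text{for all }j,\tag{5}$$

and that $\widehat O(n_\ell/\gamma)$ rows and columns are alive. This holds for $\ell=0$, since $B_0=B$.

Assume it holds for $\ell$. Then $\|H_\ell\|=\widehat O(1)$ by the triangle inequality, with a bound independent of $\kappa$ and $c$. The properties of the filter give

$$\|H'-H_\ell\|\le2t_\ell,\qquad\|H'\|_F^2\le\|H_\ell\|^2\,\nu(H_\ell,t_\ell)+1.\tag{6}$$

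Let $Z=H'+S_\ell X^{(>\ell)}T_\ell$. It has norm $\widehat O(1)$, and its alive rows satisfy

$$\|Z_u\|_2^2\le2h_u+\widehat O\big(w_\ell(u)/\pi_\ell(u)\big).$$

By (3), step (c) is the sampling of Lemma 2.3 applied to $Z$. For large $\kappa$ it changes $Z^TZ$ by at most $\eta^2$, and hence each singular value by at most $\eta$. By (3), (4) and the check in step (b), $\widehat O(n_{\ell+1}/\gamma)$ rows survive whp.

The row-sampled $H'$ has that many non-zero rows, and it has norm $\widehat O(1)$ by the triangle inequality. So its squared Frobenius norm is $\widehat O(n_{\ell+1}/\gamma)$, and the same argument applies to the columns. The two samplings turn $Z$ into $B_{\ell+1}$. The total error is at most $e_\ell+2t_\ell+2\eta=e_{\ell+1}$, which proves the claim.

**Correctness.** In the "few" case, (2) and (5) give, for $\ell<m$,

$$\nu(H_\ell,t_\ell)\le\nu(B_\ell,e_\ell+2\eta)+\nu(S_\ell X^{(>\ell)}T_\ell,\eta)\le2k+\widehat O(n_{\ell+1})=\widehat O(n_{\ell+1}/\gamma).$$

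By (6), step (b) then never returns if $c$ is large. In the "many" case, returning at step (b) is correct.

At step 4 we have $B_m=H_m$ and $e_m+2\eta\le1/5$. By (2) and (5), the quantity estimated there is at most $(1+\gamma/4)k+n^{-5}$ in the "few" case. It is at least $(1-n^{-3})^2(1+3\gamma/4)k$ in the "many" case. An estimate within a factor $1\pm\gamma/20$ separates these at the threshold $(1+\gamma/2)k$. All norm estimates hold whp by the Johnson–Lindenstrauss lemma.

**Running time.** Each term in layer $\ell$ has $N_i>n_{\ell+1}$ and is read on $\widehat O(n_\ell/\gamma)$ rows and columns. By (F3), this takes time $\widehat O(n^{1+1/L}/\gamma)$, and the resulting sparse factors can be applied to a vector in the same time.

Applying $H_{\ell+1}$ needs those factors and $\widehat O(1)$ applications of $H_\ell$ and $H_\ell^T$. Since $m\le L$ is constant, every $H_\ell$ can be applied in time $\widehat O(n^{1+1/L}/\gamma)$. The norm estimates use $\widehat O(\gamma^{-2})$ such applications, for a total of $\widehat O(n^{1+1/L}/\gamma^3)$. ∎
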